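\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof for a splitting algorithm]
{A Short Convergence Proof for a Splitting Algorithm for Equilibrium and
Inclusion Problems on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The purpose of this note is to give a short proof of the theorem of
Khammahawong, Kumam and Chaipunya on the convergence of a splitting algorithm to
a common solution of an equilibrium problem and an inclusion problem on an
Hadamard manifold. The proof uses only the definitions, compactness and the
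cosine inequality. It needs no theory of resolvents, and it dispenses with four
of the six assumptions on the bifunction. The same argument covers minimization
and minimax problems.
\end{abstract}

\maketitle

\section{Introduction}

The equilibrium problem goes back to Fan \cite{Fan} and to Blum and Oettli
\cite{BO}. For a set $K$ and a bifunction $F:K\times K\to\mathbb{R}$, it asks for
a point $x^*\in K$ with
\begin{equation}\label{ep}
F(x^*,w)\geq 0,\quad \forall w\in K.
\end{equation}
Its solution set is written $EP(F)$. The inclusion problem for a maximal monotone
operator $A$ asks for a point $x^*\in K$ with
\begin{equation}\label{inc}
\mathbf{0}\in A(x^*),
\end{equation}
and its solution set is written $A^{-1}(\mathbf{0})$. In Hilbert spaces, the basic
tool for \eqref{inc} is the proximal point method of Martinet \cite{Mar} and
Rockafellar \cite{Roc}.

This method was carried over to Hadamard manifolds by Ferreira and Oliveira
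\cite{FO} for convex functions, by Li et al.\ \cite{LLM,LLMW} for monotone vector
fields, and by Colao et al.\ \cite{CLMM} and Wang et al.\ \cite{WLLY} for
bifunctions. Al-Homidan et al.\ \cite{AAB} combined an inclusion problem with a
fixed point problem.

In 2019, Khammahawong, Kumam and Chaipunya \cite[Theorem 3.4]{KKC} proved that a
relaxed alternation of the resolvents of $A$ and $F$ converges to a common
solution of \eqref{ep} and \eqref{inc}. Their proof, the only one of this theorem
known to us, has four steps. It relies on the firm nonexpansiveness of both
resolvents, the description of their fixed points, an angle inequality for firmly
nonexpansive maps, and a lemma from \cite{AAB} on limits of resolvents with varying
parameter. It also contains two computations in Euclidean comparison triangles and
a Minty-type argument along a geodesic.

We show that all of these can be left out. Each of the two resolvent steps
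supplies one inequality with a free test point. Testing at a solution gives a
single estimate, which controls the distance to that solution and both residuals.
Letting $n\to\infty$ in the same two inequalities then shows that a cluster point
is a solution. Two choices account for the saving. First, the decrease is taken
from the resolvent steps themselves, whereas \cite{KKC} takes part of it from the
final averaging. Second, we pass to the limit in scalar inequalities, so that
resolvents at different points or parameters are never compared.

The individual devices are classical. The one-step estimate and the Fej\'er
argument are those of the proximal point method \cite{Roc,FO,LLM}, and taking
limits in the monotonicity inequality is the usual proof that a maximal monotone
graph is closed. Abstract versions of this pattern in CAT(0) spaces are due to
Khatibzadeh and Mohebbi \cite{KM} and to Leu\c{s}tean et al.\ \cite{LNS}. They
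would not shorten the argument: to apply \cite[Theorem 2.1]{KM}, for instance, one
must first verify a descent property and a closedness property of the composite
iteration, which is the work done in our two steps.

The note is arranged as follows. Section \ref{sec2} fixes the notation. Section
\ref{sec3} gives the algorithm and the convergence proof. It ends with a
supplement on the existence of the iterates, on which the convergence proof does
not depend. Section \ref{sec4} treats minimization and minimax problems.

\section{Preliminaries}\label{sec2}

Throughout, $M$ is a finite-dimensional \emph{Hadamard manifold}, that is, a
complete simply connected Riemannian manifold with nonpositive sectional
curvature, and $d$ is its distance. We use the following textbook facts.

\begin{prop}[\cite{Sak}]
Closed bounded subsets of $M$ are compact. Each $\exp_u:T_uM\to M$ is a
diffeomorphism, and $\|\exp_u^{-1}x\|=d(u,x)$. For all $u,x,p\in M$,
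\begin{equation}\label{cos}
d^2(u,p)+d^2(u,x)-2\langle\exp_u^{-1}x,\exp_u^{-1}p\rangle\leq d^2(x,p).
\end{equation}
\end{prop}

The cosine inequality \eqref{cos} contains the convexity of $d^2(\cdot,p)$. Indeed,
a point $y=\exp_x t\exp_x^{-1}x'$, $t\in[0,1]$, of the geodesic from $x$ to $x'$
satisfies $(1-t)\exp_y^{-1}x+t\exp_y^{-1}x'=\mathbf{0}$. Write \eqref{cos} with
$u=y$ for $x$ and for $x'$, and average with weights $1-t$ and $t$. The inner
products cancel, so
\begin{equation}\label{conv}
d^2(y,p)\leq(1-t)\,d^2(x,p)+t\,d^2(x',p).
\end{equation}

Let $K\subseteq M$ be nonempty, closed and geodesic convex. We write
$A\in\mathfrak{X}(K)$ if $A$ assigns a set $A(x)\subseteq T_xM$ to each $x\in K$,
and we put $D(A)=\{x\in K:A(x)\neq\emptyset\}$.

\begin{dfn}
For $A\in\mathfrak{X}(K)$, $x\in K$ and $s\in T_xM$, consider the condition
\begin{equation}\label{mono}
\langle s,\exp_x^{-1}w\rangle\leq\langle v,-\exp_w^{-1}x\rangle,
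\quad\forall w\in K,\ \forall v\in A(w).
\end{equation}
The field $A$ is \emph{monotone} if $s\in A(x)$ always implies \eqref{mono}, and
\emph{maximal monotone} if $s\in A(x)$ is always equivalent to \eqref{mono}.
\end{dfn}

\begin{dfn}[\cite{LLMW,CLMM}]
For $\lambda,r>0$, the \emph{resolvents} of $A\in\mathfrak{X}(K)$ and of
$F:K\times K\to\mathbb{R}$ are given by
\begin{align*}
J^A_\lambda(x)&=\{u\in K:\lambda^{-1}\exp_u^{-1}x\in A(u)\},\\
T^F_r(y)&=\{z\in K:r^{-1}\langle\exp_z^{-1}y,\exp_z^{-1}w\rangle\leq F(z,w),
\ \forall w\in K\}.
\end{align*}
\end{dfn}

The assumptions on $F$ in \cite{KKC} are listed below. Our convergence proof uses
only (A2) and (A3).
\begin{itemize}
\item[(A1)] $F(x,x)\geq0$ on $K$.
\item[(A2)] $F(x,y)+F(y,x)\leq0$ on $K\times K$.
\item[(A3)] Each $F(\cdot,y)$ is upper semicontinuous.
\item[(A4)] Each $F(x,\cdot)$ is geodesic convex and lower semicontinuous.
\item[(A5)] The restriction of $F$ to the diagonal is lower semicontinuous.
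\item[(A6)] For some compact $L\subseteq M$, each $x\in K\setminus L$ admits
$y\in K\cap L$ with $F(x,y)<0$.
\end{itemize}

\section{Main Results}\label{sec3}

Let $A\in\mathfrak{X}(K)$ and $F:K\times K\to\mathbb{R}$. We look for a point of
$$\Omega:=EP(F)\cap A^{-1}(\mathbf{0}).$$

\begin{alg}[\cite{KKC}]\label{alg}
Starting from $x_0\in K$, take for $n\geq0$
\begin{align*}
u_n&\in J^A_{\lambda_n}(x_n), & y_n&:=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}u_n,\\
z_n&\in T^F_{r_n}(y_n), & x_{n+1}&:=\exp_{x_n}\beta_n\exp_{x_n}^{-1}z_n,
\end{align*}
where, for some $a>0$ and all $n$,
\begin{equation}\label{par}
\alpha_n,\beta_n\in[a,1]\quad\text{and}\quad\lambda_n,r_n\geq a.
\end{equation}
\end{alg}

The parameters in \cite{KKC} satisfy \eqref{par}, since a positive sequence with
$\liminf r_n>0$ has a positive infimum. That paper also requires
$\alpha_n,\beta_n\leq b<1$ and $\sup\lambda_n<\infty$, which we do not need. Hence
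the next theorem contains \cite[Theorem 3.4]{KKC}.

\begin{thm}\label{main}
Suppose that $A$ is maximal monotone, $F$ satisfies {\rm(A2)} and {\rm(A3)}, and
$\Omega\neq\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm
\ref{alg} converges to a point of $\Omega$.
\end{thm}

\begin{proof}
Since $\lambda_n^{-1}\exp_{u_n}^{-1}x_n\in A(u_n)$, the monotonicity of $A$ and the
definition of $z_n$ give
\begin{align}
\lambda_n^{-1}\langle\exp_{u_n}^{-1}x_n,\exp_{u_n}^{-1}w\rangle
&\leq\langle v,-\exp_w^{-1}u_n\rangle, &&\forall w\in K,\ v\in A(w),\label{IA}\\
r_n^{-1}\langle\exp_{z_n}^{-1}y_n,\exp_{z_n}^{-1}w\rangle
&\leq F(z_n,w), &&\forall w\in K.\label{IF}
\end{align}

\medskip
\noindent\framebox{\textbf{Step I.} We test \eqref{IA} and \eqref{IF} at a solution.}
\smallskip

Let $p\in\Omega$, and take $w=p$ and $v=\mathbf{0}$. Both right-hand sides are
nonpositive, because $F(z_n,p)\leq-F(p,z_n)\leq0$. So \eqref{cos} yields
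\begin{align*}
d^2(u_n,p)&\leq d^2(x_n,p)-d^2(x_n,u_n),\\
d^2(z_n,p)&\leq d^2(y_n,p)-d^2(y_n,z_n).
\end{align*}
The first line and \eqref{conv} give
$d^2(y_n,p)\leq d^2(x_n,p)-\alpha_nd^2(x_n,u_n)$. The second line and \eqref{conv}
then give
\begin{equation}\label{key}
d^2(x_{n+1},p)\leq d^2(x_n,p)-\alpha_n\beta_n\,d^2(x_n,u_n)-\beta_n\,d^2(y_n,z_n).
\end{equation}
Thus $d(x_n,p)$ is nonincreasing, hence convergent. As $\alpha_n,\beta_n\geq a$,
it follows from \eqref{key} that $d(x_n,u_n)\to0$ and $d(y_n,z_n)\to0$.

\medskip
\noindent\framebox{\textbf{Step II.} We pass to the limit in \eqref{IA} and \eqref{IF}.}
\smallskip

The sequence $\{x_n\}\subseteq K$ is bounded, so a subsequence $\{x_{n_i}\}$
converges to some $x^*\in K$. By Step I and $d(x_n,y_n)\leq d(x_n,u_n)$, the points
$u_{n_i}$, $y_{n_i}$ and $z_{n_i}$ also tend to $x^*$. For fixed $w$, the left-hand
sides of \eqref{IA} and \eqref{IF} are bounded in absolute value by
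$a^{-1}d(u_n,x_n)\,d(u_n,w)$ and $a^{-1}d(z_n,y_n)\,d(z_n,w)$, so they tend to $0$
along the subsequence. The continuity of $\exp_w^{-1}$ and (A3) now give
\begin{align*}
0&\leq\langle v,-\exp_w^{-1}x^*\rangle, &&\forall w\in K,\ v\in A(w),\\
0&\leq F(x^*,w), &&\forall w\in K.
\end{align*}
The first line is \eqref{mono} with $s=\mathbf{0}$, so $\mathbf{0}\in A(x^*)$ by
maximality. The second says that $x^*\in EP(F)$. Therefore Step I applies to
$p=x^*$. The sequence $d(x_n,x^*)$ is nonincreasing and has a subsequence tending
to $0$, so $x_n\to x^*$.
\end{proof}

The two single-problem results \cite[Corollaries 3.5 and 3.6]{KKC} follow. In both,
$x_0\in K$ and the parameters are as in \eqref{par}.

\begin{cor}
Let $A$ be maximal monotone with $A^{-1}(\mathbf{0})\neq\emptyset$. If
$u_n\in J^A_{\lambda_n}(x_n)$ and $x_{n+1}=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}u_n$,
then $\{x_n\}$ converges to a solution of \eqref{inc}.
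\end{cor}

\begin{proof}
Take $F\equiv0$, $z_n=y_n$ and $\beta_n=1$.
\end{proof}

\begin{cor}
Let $F$ satisfy {\rm(A2)} and {\rm(A3)}, with $EP(F)\neq\emptyset$. If
$z_n\in T^F_{r_n}(x_n)$ and $x_{n+1}=\exp_{x_n}\beta_n\exp_{x_n}^{-1}z_n$, then
$\{x_n\}$ converges to a solution of \eqref{ep}.
\end{cor}

\begin{proof}
Let $A(x)=\{s\in T_xM:\langle s,\exp_x^{-1}w\rangle\leq0,\ \forall w\in K\}$. This
field is monotone, and it is maximal because $\mathbf{0}\in A(w)$ for all $w\in K$.
Take $u_n=y_n=x_n$.
\end{proof}

We add a supplement on the existence of the iterates. For this, \cite{KKC} quotes
earlier results, and the one quoted for $u_n$ assumes $D(A)=K$. Both existence
statements can be proved together from two classical facts. Let
$\Delta=\{t\in[0,1]^m:\sum_it_i=1\}$.
\begin{itemize}
\item \emph{The KKM lemma} \cite{KKM}. If $E_1,\dots,E_m\subseteq\Delta$ are closed
and each $t\in\Delta$ lies in some $E_i$ with $t_i>0$, then
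$\bigcap_iE_i\neq\emptyset$.
\item \emph{Centers of mass} \cite{Kar,Stu}. For $w_1,\dots,w_m\in K$ and
$t\in\Delta$, the function $\sum_it_id^2(\cdot,w_i)$ has a unique minimizer
$\mu(t)$ on $M$. This point lies in $K$, depends continuously on $t$, and
satisfies $\sum_it_i\exp_{\mu(t)}^{-1}w_i=\mathbf{0}$. Jensen's inequality
$f(\mu(t))\leq\sum_it_if(w_i)$ holds for every lower semicontinuous geodesic convex
$f:K\to\mathbb{R}$.
\end{itemize}
KKM arguments and Jensen-type inequalities appear in this setting in
\cite{CLMM,BCM}. The proof below follows Chaipunya \cite[Theorem 4.10]{Cha}, with
centers of mass in place of convex hulls.

\begin{prop}\label{exist}
Let $\Omega\neq\emptyset$, $x\in M$ and $r>0$.
\begin{itemize}
\item[{\rm(i)}] If $F$ satisfies {\rm(A1)--(A4)}, then $T^F_r(x)\neq\emptyset$.
\item[{\rm(ii)}] If $A$ is maximal monotone and $D(A)=K$, then
$J^A_r(x)\neq\emptyset$.
\end{itemize}
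\end{prop}

\begin{proof}
Put $G=F$ in (i), and $G(z,w)=\inf_{v\in A(w)}\langle v,-\exp_w^{-1}z\rangle$ in
(ii). In both cases $G(\cdot,w)$ is upper semicontinuous, so the sets
$$C(w)=\{z\in K:r^{-1}\langle\exp_z^{-1}x,\exp_z^{-1}w\rangle\leq G(z,w)\},
\quad w\in K,$$
are closed. A point common to all of them lies in the resolvent, by definition in
(i) and by maximality in (ii). For $p\in\Omega$ we have $G(\cdot,p)\leq0$, so
\eqref{cos} gives $d(z,p)\leq d(x,p)$ on $C(p)$. Hence $C(p)$ is compact, and it
suffices to intersect finitely many sets $C(w_1),\dots,C(w_m)$.

For $t\in\Delta$ and $z=\mu(t)$ we have
$$\sum_it_i\,r^{-1}\langle\exp_z^{-1}x,\exp_z^{-1}w_i\rangle=0
\leq\sum_it_i\,G(z,w_i).$$
In (i) the inequality follows from Jensen's inequality and (A1). In (ii) it follows
by choosing $s\in A(z)$ and averaging
$\langle s,\exp_z^{-1}w_i\rangle\leq G(z,w_i)$. So $\mu(t)\in C(w_i)$ for some $i$
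with $t_i>0$, and the KKM lemma applies to $E_i=\mu^{-1}(C(w_i))$.
\end{proof}

\begin{rem}
Without $D(A)=K$, the existence of $u_n$ has to be presupposed, in Theorem
\ref{main} as in \cite{KKC}. To see this, we use a nonconvex half-space of
$K=M=\mathbb{H}^2\times\mathbb{R}$ (compare \cite[Question 1 and Example 4.11]{Cha}).

Let $e\in T_o\mathbb{H}^2$ be a unit vector and $q=\exp_oe$. Let $q_\pm$ be the two
points at distance $1$ from $q$ on the geodesic through $q$ perpendicular to
$[o,q]$, and put $\rho=d(o,q_\pm)>1$. The angle $\theta$ at $o$ of the right
triangle $o\,q\,q_\pm$ satisfies $\cos\theta=\tanh1/\tanh\rho$. Since
$\rho/\tanh\rho$ is strictly increasing,
$$h:=\langle e,\exp_o^{-1}q_\pm\rangle=\rho\cos\theta>1.$$
Put $P=(o,0)$, $s=(-e,1)\in T_PM$ and $Q_\pm=(q_\pm,h)$. The midpoint of
$[Q_-,Q_+]$ is $Q=(q,h)$, and
$$\langle s,\exp_P^{-1}Q_\pm\rangle=0,\qquad\langle s,\exp_P^{-1}Q\rangle=h-1>0.$$
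The three pairs $(P,s)$, $(Q_\pm,\mathbf{0})$ thus form a monotone field. By Zorn's
lemma it has a maximal monotone extension $A$, and $\mathbf{0}\notin A(Q)$. If
$u\in J^A_\lambda(Q)$, then $d^2(u,Q_\pm)\leq1-d^2(Q,u)$ as in Step I. Since
$d(Q_-,Q_+)=2$, this forces $u=Q$ and so $\mathbf{0}\in A(Q)$, a contradiction.
Hence the algorithm cannot start from $x_0=Q$, although
$F(x,y)=d^2(y,Q_+)-d^2(x,Q_+)$ satisfies (A1)--(A6) and $Q_+\in\Omega$.
\end{rem}

\section{Applications}\label{sec4}

The applications in \cite{KKC} rest on the maximal monotonicity theorems of
\cite{LLM}. These can also be avoided. Let $C\supseteq K$ be closed, let
$G:C\times C\to\mathbb{R}$ satisfy (A2) and (A3), and suppose that the points $u_n$
in Algorithm \ref{alg} are instead points of $C$ with
\begin{equation}\label{IG}
\lambda_n^{-1}\langle\exp_{u_n}^{-1}x_n,\exp_{u_n}^{-1}w\rangle\leq G(u_n,w),
\quad\forall w\in C.
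\end{equation}
Replace \eqref{IA} by \eqref{IG}, and treat it in Steps I and II exactly as
\eqref{IF} was treated. This shows that $\{x_n\}$ converges to a point of
$EP(F)\cap EP(G)$ whenever that set is nonempty. Here and below, $F$ satisfies
(A2) and (A3).

\subsection{Minimization problems}
Let $g:M\to\mathbb{R}$ be lower semicontinuous and geodesic convex, and let $S_g$
be its set of minimizers. The subdifferential $\partial g(u)$ consists of the
$s\in T_uM$ with $\langle s,\exp_u^{-1}w\rangle\leq g(w)-g(u)$ for all $w$ in the
domain of $g$.

\begin{thm}
If $EP(F)\cap S_g\neq\emptyset$, then every sequence generated by Algorithm
\ref{alg} with $u_n\in J^{\partial g}_{\lambda_n}(x_n)$, the resolvent being taken
on $M$, converges to a point of $EP(F)\cap S_g$.
\end{thm}

\begin{proof}
The subgradient inequality is \eqref{IG} with $C=M$ and $G(u,w)=g(w)-g(u)$. This
$G$ satisfies (A2) and (A3), and $EP(G)=S_g$.
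\end{proof}

\subsection{Saddle points in a minimax problem}
Let $K=K_1\times K_2$ be a product of closed geodesic convex subsets of two
Hadamard manifolds. Let $H:K\to\mathbb{R}$ be geodesic concave and upper
semicontinuous in the first variable, and geodesic convex and lower semicontinuous
in the second. Let $S_H$ be its set of saddle points, that is, of the
$u=(u',u'')\in K$ with $H(w',u'')\leq H(u',w'')$ for all $w=(w',w'')\in K$. Put
$$V_H(u)=\partial(-H(\cdot,u''))(u')\times\partial(H(u',\cdot))(u'').$$

\begin{thm}
If $EP(F)\cap S_H\neq\emptyset$, then every sequence generated by Algorithm
\ref{alg} with $A=V_H$ converges to a point of $EP(F)\cap S_H$.
\end{thm}

\begin{proof}
The sum of the two subgradient inequalities is \eqref{IG} with $C=K$ and
$G(u,w)=H(u',w'')-H(w',u'')$. This $G$ satisfies (A2) and (A3), and $EP(G)=S_H$.
\end{proof}

\end{document}
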